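# Learning a Hidden Regular Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A known graph on $n$ vertices is hidden by relabeling its vertices. It has to be located, without error, by a fixed family of queries, each asking whether a set of vertices induces an edge. We ask which regular graphs are the easiest to locate. The complete graph, $K_{n/2,n/2}$ and their complements take fewer than $n$ queries. We prove that, up to polylogarithmic factors, every other $d$-regular graph requires $n^2/\sqrt{\min(d,n/d)}$ queries, and that this many suffice for almost every $d$-regular graph. The same estimate holds almost surely for $G(n,d/n)$ when $4\log n\le d\le n/2$. Thus the cost first falls and then rises with the degree. Its minimum is $n^{7/4+o(1)}$, reached at degree about $\sqrt n$.

## 1 Introduction

Let $G$ be a graph on $n$ vertices. A *copy* of $G$ is a graph on $V=\{1,\ldots,n\}$ isomorphic to $G$. We call the elements of $V$ *points*, to tell them from the vertices of $G$. A *query* is a set $F\subseteq V$, and its answer says whether $F$ contains an edge of the hidden copy. A family $\mathcal F$ of queries *solves the $G$-problem* if every two distinct copies give different answers to some member of $\mathcal F$. Let $q(G)$ be the smallest size of such a family. Asking all pairs gives $q(G)\le\binom n2$. Throughout, $n$ is large, logarithms are natural, implied constants are absolute, and "almost surely" means with probability tending to 1.

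The model comes from genome sequencing, where a query tests whether some two molecules in a pool react [3, 6]. Alon, Beigel, Kasif, Rudich and Sudakov [3] proved that $q(G)=\Omega(n^2)$ whenever $G$ has bounded degree and a matching of linear size. Alon and Asodi [2] estimated $q(G)$ for a star or a clique together with isolated vertices. For graphs with three pairwise non-twin vertices they proved $q(G)=\Omega(n^2/\alpha(G)^2)$, where $\alpha(G)$ is the independence number, and they deduced the bound $\Omega(n^2/\log^2n)$ for $G(n,\frac12)$. Kameli [8] gave an upper bound for general graphs using independent random queries, but for a random regular graph it exceeds $\binom n2$. Later work [1, 10] treats arbitrary or random graphs with a given number or density of edges, where the isomorphism type is not known in advance.

So the trivial algorithm is nearly optimal for regular graphs of bounded degree and for dense random graphs. This might suggest that it is nearly optimal at all degrees in between. Here we ask: *which $d$-regular graphs are the easiest to find, and which degree is the easiest?* We have not seen this question considered before.

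We answer it up to polylogarithmic factors. Apart from four exceptional graphs, every $d$-regular graph needs about
$$\max\left(\frac{n^2}{\sqrt d},\ n^{3/2}\sqrt d\right)$$
queries, and the random $d$-regular graph attains this bound. In particular, a regular graph needs either fewer than $n$ queries or at least $n^{7/4-o(1)}$, and the exponent $7/4$ is sharp. For every fixed $0<\gamma<1$ we obtain, almost surely,
$$q\big(G(n,n^{-\gamma})\big)=n^{2-\frac12\min(\gamma,1-\gamma)+o(1)}.$$
We also show that $q(G(n,\frac12))=\Theta(n^2)$ almost surely, which removes the logarithmic loss in [2].

Our lower bounds start from two ideas of [2]: compare two copies that differ by a transposition, and make large queries useless by a random embedding while treating the others individually. The term $n^2/\sqrt d$ requires a further argument, which places a matching so that it spoils many overlapping queries at once. The upper bound uses queries formed by adding one point to a subset of a fixed block. Queries of this shape appear in [2, Proposition 3.3] and, for learning a neighbourhood, in [1]. It also uses the robust asymmetry of random graphs, studied by Erdős and Rényi [5] and by Kim, Sudakov and Vu [9].

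Section 2 contains the lower bounds and Section 3 the results on random graphs. We end with some remarks in Section 4.

## 2 Regular Graphs

Call $K_n$, $K_{n/2,n/2}$ and their complements *exceptional*. For each of these, the $n-1$ pairs through a fixed point solve the problem. All other regular graphs are much harder.

**Theorem 2.1** *Let $G$ be a $d$-regular graph on $n$ vertices which is not exceptional. Then*
$$q(G)=\Omega\left(n^{3/2}\sqrt d\right)\qquad\text{and}\qquad q(G)=\Omega\left(\frac{n^2}{\sqrt{d+\log n}\,\log^{3/2}n}\right).$$
*In particular, $q(G)=\Omega(n^{7/4}/\log^{3/4}n)$.*

We use the following standard estimates (see [7, Chapter 2]). If $X$ is a sum of independent $[0,1]$-valued random variables with mean $\mu$, then $Pr(X\le\mu/2)\le e^{-\mu/8}$, and $Pr(X\ge t)\le2^{-t}$ for $t\ge6\mu$. We also use Janson's inequality. Choose the vertices of a graph independently, and let $\mu$ be the expected number of induced edges. Let $\bar\Delta$ be the expected number of ordered pairs of induced edges that are equal or intersect. Then no edge is induced with probability at most $e^{-\mu^2/(2\bar\Delta)}$.

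For distinct vertices $u,v$, let $D(u,v)$ be the set of vertices other than $u,v$ that are adjacent to exactly one of them. They are *twins* if $D(u,v)=\emptyset$, that is, if exchanging them is an automorphism. Being equal or twins is an equivalence relation.

**Definition 2.2** *Let $1\le d\le n$, and let $G$ have maximum degree at most $2d$. A pair $u,v$ is* $d$-good *if $D(u,v)\ne\emptyset$ and at least $dn/20$ edges of $G$ are disjoint from $D(u,v)\cup\{u,v\}$.*

We first reduce the problem to one about set systems. Put $m=\lfloor n/200\rfloor$.

**Lemma 2.3** *Let $u,v$ be a $d$-good pair in $G$, and let $k=|D(u,v)|$. Suppose that $\mathcal F$ solves the $G$-problem and $|\mathcal F|\le n^2$. Then there are a set $W$ of size $k+2m$ and a family $\mathcal A$ of at most $n^2$ nonempty subsets of $W$ such that:*

*(i) for every $Z\subseteq W$ of size $k$ and every matching on $W\setminus Z$, some $A\in\mathcal A$ meets $Z$ and contains no edge of the matching;*

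*(ii) $|\mathcal A|=O(|\mathcal F|/\sqrt{nd})$;*

*(iii) $\sum_{A\in\mathcal A}1/|A|=O(|\mathcal F|/n)$;*

*(iv) every member of $\mathcal A$ has size at most $s_0$, where $s_0=O(\sqrt{n\log n/d}+\log n)$.*

**Proof:** Write $D=D(u,v)$. Delete $D\cup\{u,v\}$ from $G$. The remaining graph has a matching of size at least $(dn/20)/(4d)$, so we may fix in it a matching $M$ with $m$ edges. Delete the vertices of $M$ as well, and call the result $G_0$. It has at least $dn/20-4md\ge dn/40$ edges.

Let $\varphi:V(G)\to V$ be a uniformly random bijection, and put
$$x=\varphi(u),\qquad y=\varphi(v),\qquad W=\varphi(D\cup V(M)).$$
Call $F\in\mathcal F$ *open* if it contains $x$ or $y$, meets $W$, and contains no edge of $\varphi(G_0)$. Let $\mathcal A=\{F\cap W: F\text{ is open}\}$.

Property (i) holds for every $\varphi$. Given $Z$ and a matching on $W\setminus Z$, redefine $\varphi$ on $D\cup V(M)$ so that $D$ is mapped onto $Z$ and $M$ onto a perfect matching of $W\setminus Z$ extending the given one. Let $G_1$ be the resulting copy, and obtain $G_2$ from it by exchanging $x$ and $y$. These copies differ exactly in the pairs joining $\{x,y\}$ to $Z$. A query that distinguishes them contains such a pair and no common edge. It is therefore open, and its intersection with $W$ is as required.

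Now fix $F$ of size $s\ge2$. Given that $x\in F$, the set $\varphi^{-1}(F)\setminus\{u\}$ is a uniformly random $(s-1)$-subset of $V(G)\setminus\{u\}$. Compare it with the set obtained by taking each vertex of $V(G)\setminus\{u\}$ independently with probability $\pi=\frac{s-1}{2(n-1)}\ge\frac s{4n}$. The latter set has size at most $s-1$ with probability at least $1/2$. By monotonicity, the former is at most twice as likely as the latter to contain no edge of $G_0$.

In Janson's inequality for $G_0$ we have $\mu\ge dn\pi^2/40$ and $\bar\Delta\le\mu(1+4d\pi)$. The same argument applies to $y$. Hence, for an absolute $c>0$,
$$Pr(F\text{ is open})\le\frac{4s}{n}\exp\left(-c\min\left(\frac{s^2d}{n},s\right)\right).$$
The right hand side is $O(1/\sqrt{nd})$ for all $s$, so (ii) holds in expectation. It is at most $n^{-3}$ for $s>s_0$, with $s_0$ of the stated order, so (iv) holds almost surely.

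For (iii), condition on the set $W\cup\{x\}$, in which $x$ is uniformly distributed. If $F$ has $j\ge2$ points in this set, then $x\in F$ with probability $j/(|W|+1)$, and in that case $|F\cap W|=j-1$. If $j\le1$, then $F$ cannot both contain $x$ and meet $W$. Treating $y$ similarly, we see that the sum in (iii) has expectation at most $4|\mathcal F|/(|W|+1)=O(|\mathcal F|/n)$. By Markov's inequality, some $\varphi$ satisfies all the requirements. □

**Proposition 2.4** *If $G$ has a $d$-good pair, then $q(G)=\Omega(n^{3/2}\sqrt d)$.*

**Proof:** Apply Lemma 2.3 to a smallest family that solves the $G$-problem. By (ii), it suffices to show that $|\mathcal A|>m$.

Suppose not. Build a matching greedily: as long as some $A\in\mathcal A$ contains no chosen edge and has two uncovered points, choose these points as an edge. At the end, each member of $\mathcal A$ that contains no chosen edge has at most one uncovered point. Discard these points and all covered points. Each member of $\mathcal A$ accounts for at most two discarded points, so at least $k$ points of $W$ remain. Any $k$ of them form a set $Z$ contradicting (i). □

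For the second bound, a single edge must often serve many sets. The following lemma provides such edges.

**Lemma 2.5** *Let $A_1,\ldots,A_t$ be nonempty finite sets, not necessarily distinct, where $t\le n^2$. Put $L=200\log n$, and suppose that for every $i$,*
$$\sum_{j:\,A_j\cap A_i\ne\emptyset}\frac1{|A_j|^2}\le\frac1L.$$
*Then there is a matching such that every $A_i$ contains one of its edges.*

**Proof:** Write $a_i=|A_i|$, and order the sets so that $a_1\le\cdots\le a_t$. Note that $a_i^2\ge L$. We build the matching in $t$ steps. At step $i$, do nothing if $A_i$ contains a chosen edge. Otherwise, if more than $a_i/2$ of its points are covered, stop and declare failure. In the remaining case, choose a uniformly random pair of uncovered points of $A_i$ as an edge.

Fix $i$, write $A=A_i$ and $a=a_i$, and let $J=\{j<i:A_j\cap A\ne\emptyset\}$. The hypothesis and the ordering give
$$|J|\le\frac{a^2}L,\qquad\sum_{j\in J}\frac1{a_j}\le\frac aL.$$
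Failure at step $i$ requires more than $a/2$ earlier edges with exactly one point in $A$. It is therefore possible only if $|J|>a/2$, which forces $a>L/2$. Assume this, and put $\eta=L/(8a)<1$.

Let $X_j=0$ if $A$ contains an edge chosen in the first $j$ steps. Otherwise let $X_j=(1+\eta)^\ell$, where $\ell$ is the number of points of $A$ covered in these steps. The variable stays unchanged after the process stops.

Consider a step $j\in J$ in which an edge is chosen from $r\ge a_j/2$ uncovered points, $g\ge1$ of which lie in $A$. Put $h=(g-1)/r$. The edge has exactly one point in $A$ with probability
$$\frac{2g(r-g)}{r(r-1)}\le2h+\frac2r,$$
and has both points in $A$ with probability $\frac{g(g-1)}{r(r-1)}\ge h^2$. So this step multiplies the variable, in conditional expectation, by at most
$$1+\eta\left(2h+\frac2r\right)-h^2\le1+\eta^2+\frac{4\eta}{a_j}.$$
All other steps before step $i$ leave it unchanged. Hence
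$$E[X_{i-1}]\le\exp\left(\frac{\eta^2a^2}L+\frac{4\eta a}L\right)=e^{L/64+1/2}.$$
Failure at step $i$ implies $X_{i-1}\ge(1+\eta)^{a/2}\ge e^{\eta a/4}=e^{L/32}$. Its probability is thus at most $e^{1/2-L/64}<n^{-2}$. With positive probability no step fails. □

**Proposition 2.6** *Let $u,v$ be a $d$-good pair in $G$, and put $k=|D(u,v)|$ and $K=\max(k,\log n)$. Then*
$$q(G)=\Omega\left(\frac{n^2}{\sqrt K\log^{3/2}n}\right).$$

**Proof:** We have $k\le4d$. If $k>\sqrt n$, then Proposition 2.4 gives $q(G)=\Omega(n^{7/4})$, which suffices. Assume that $k\le\sqrt n$, and apply Lemma 2.3 to a smallest solving family. By (iv),
$$ks_0^2=O(n\log n).\tag1$$
For a small absolute constant $\epsilon>0$, put
$$\beta=\frac{\epsilon}{\sqrt K\log^{3/2}n},\qquad\theta=\frac12\sqrt{\frac{\log n}K}\le\frac12.$$
By (iii), it suffices to prove that $\sum_{A\in\mathcal A}1/|A|>\beta|W|/6$. Suppose that this is false. We construct a set $Z$ and a matching that contradict (i).

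We begin by deleting heavily used points. For $1\le b\le a$ define
$$w(a,b)=\frac{\theta}{\max(\theta a,b)^2}.$$
The values $b\le\theta a$ contribute at most $1/a$ to $\sum_bw(a,b)$, and the others at most $2/a$. Start with $Y=W$. As long as some $z\in Y$ violates
$$\sum_{A\ni z}w(|A|,|A\cap Y|)\le\beta,\tag2$$
delete it from $Y$. Whenever a point of $A$ is deleted, $|A\cap Y|$ drops by one. So the sums in (2), taken at the moments of deletion, total at most $\sum_A3/|A|\le\beta|W|/2$. We end with a set $Y$ of size at least $|W|/2=\Omega(n)$, all of whose points satisfy (2).

Call $A\in\mathcal A$ *outer* if $|A\cap Y|\le\theta|A|$, and in that case put $A^*=A\setminus Y$, so that $|A^*|\ge|A|/2$. Otherwise call $A$ *inner*, and put $A^*=A\cap Y$. By (2), every $z\in Y$ satisfies
$$\sum_{\text{outer }A\ni z}\frac1{|A^*|^2}\le4\theta\beta,\qquad\sum_{\text{inner }A\ni z}\frac1{|A^*|^2}\le\frac\beta\theta=\frac{2\epsilon}{\log^2n}.\tag3$$

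Next we choose $Z$. Form $Z_0$ by taking each point of $Y$ independently with probability $\pi=2k/|Y|=O(n^{-1/2})$. Then $|Z_0|\ge k$ with probability at least $1-e^{-1/4}$. We claim that, almost surely, every inner $A$ satisfies
$$|A^*\cap Z_0|\le|A^*|/2\tag4$$
and
$$\sum_{\substack{\text{inner }B:\ B\cap Z_0\ne\emptyset\\B^*\cap A^*\ne\emptyset}}\frac1{|B^*|^2}=O\left(\frac\epsilon{\log n}\right).\tag5$$

By (3), $|A^*|\ge\log n$. Hence (4) fails with probability at most $(4\pi)^{|A^*|/2}\le n^{-3}$.

For (5), let $h(z)$ be the sum of $|B^*|^{-2}$ over all inner $B$ with $z\in B^*$ and $B^*\cap A^*\ne\emptyset$. The left hand side of (5) is at most $\sum_{z\in Z_0}h(z)$. By (3), each $h(z)$ is at most $\beta/\theta$, and
$$\sum_{z\in Y}h(z)=\sum_{\text{inner }B:\,B^*\cap A^*\ne\emptyset}\frac{|B^*|}{|B^*|^2}\le s_0|A^*|\frac\beta\theta\le s_0^2\frac\beta\theta.$$
Thus $\frac\theta\beta\sum_{z\in Z_0}h(z)$ is a sum of independent $[0,1]$-valued variables. Its mean is at most $\pi s_0^2$, which is $O(\log n)$ by (1). With probability at least $1-n^{-3}$ the sum itself is $O(\log n)$, and this gives (5). There are at most $n^2$ inner sets, so the claim follows.

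Fix $Z_0$ with $|Z_0|\ge k$ satisfying (4) and (5) for all inner $A$, and let $Z$ be any $k$-subset of it. Consider the sets $A^*\setminus Z$, for all $A\in\mathcal A$ that meet $Z$. Those arising from outer sets lie outside $Y$, and by (3) the sum of their inverse squared sizes is at most
$$4k\theta\beta\le\frac{2\epsilon}{\log n}.$$
Those arising from inner sets lie inside $Y$. By (4) and (5), each of them meets sets whose inverse squared sizes add up to $O(\epsilon/\log n)$. For sufficiently small $\epsilon$, Lemma 2.5 therefore applies. It gives a matching on $W\setminus Z$ with an edge in every $A\in\mathcal A$ that meets $Z$, contradicting (i). □

A dense regular graph need not have a good pair, so we treat this case separately.

**Proposition 2.7** *If $G$ is $d$-regular with $d>n/10$, and is not exceptional, then $q(G)=\Omega(n^2)$.*

**Proof:** Put $\delta=1/1000$. Suppose first that some non-twins $u,v$ have at least $\delta n$ common neighbours. Let $\mathcal F$ be a family of at most $\epsilon n^2$ nonempty queries. Since $\sum_{x\in V}\sum_{F\ni x}1/|F|=|\mathcal F|$, there are two points $x,y$ such that the sum of $1/|F|$ over the queries meeting $\{x,y\}$ is at most $2\epsilon n$.

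Take each point of $V\setminus\{x,y\}$ with probability $\delta/2$. A query $F$ is missed with probability at most $(1-\delta/2)^{|F|-2}=O(1/|F|)$. Add a point of $F\setminus\{x,y\}$ for each missed query that meets $\{x,y\}$ and is not contained in it. The resulting set $T$ has expected size at most $\delta n/2+O(\epsilon n)$, so for small $\epsilon$ we can fix a choice with $|T|\le\delta n$.

Take a copy in which $u,v$ are placed at $x,y$ and all points of $T$ are common neighbours of $x$ and $y$. Exchanging $x$ and $y$ changes this copy, but changes no answer. Hence $q(G)>\epsilon n^2$.

Now suppose that every two non-twins have fewer than $\delta n$ common neighbours. There are $d(d-1)$ paths of length two starting at any vertex, so it has at least $d-1-\delta n^2/d>n/20$ twins. If $w$ is a common neighbour of $u$ and $v$, then so is every twin of $w$ other than $u,v$. It follows that any two vertices with a common neighbour are twins, and hence so are any two distinct vertices joined by a walk of even length. Every component of $G$ is therefore $K_{d+1}$ or $K_{d,d}$.

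As $G$ is not exceptional, it has either at least three components, or two components one of which is $K_{d,d}$. In the first case take $u,v$ in different components. In the second take them on opposite sides of a $K_{d,d}$. They are not twins, and a whole component, with at least $d^2/2\ge dn/20$ edges, avoids $D(u,v)\cup\{u,v\}$. So the pair is $d$-good, and Proposition 2.4 applies. □

**Proof of Theorem 2.1:** By Proposition 2.7 we may assume that $1\le d\le n/10$. Take an edge $uw$ and a vertex $v$ adjacent to neither of its ends. Then $w\in D(u,v)$ and $|D(u,v)|\le2d$. At least $dn/2-(2d+2)d\ge dn/20$ edges avoid $D(u,v)\cup\{u,v\}$, so the pair is $d$-good. Propositions 2.4 and 2.6 give the two bounds. The last assertion follows from their geometric mean when $d\ge\log n$, and from the second bound otherwise. □

## 3 Random Graphs

We now show that random graphs attain the bounds of Section 2, up to polylogarithmic factors.

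**Theorem 3.1** *Let $G$ be the uniformly random $d$-regular graph, where $1\le d<n$ and $dn$ is even, or the random graph $G(n,d/n)$, where $4\log n\le d\le n/2$. Then, almost surely,*
$$q(G)=O\left(n^{3/2}\sqrt d\,\log n+\frac{n^2\log^{3/2}n}{\sqrt d}\right).$$
*In the case of $G(n,d/n)$, both lower bounds of Theorem 2.1 also hold almost surely.*

For $d$ of order $\sqrt{n\log n}$ the upper bound is $O(n^{7/4}\log^{5/4}n)$. Table 1 lists the bounds for $G(n,d/n)$.

Table 1: Bounds that hold almost surely for $q(G(n,d/n))$.

| $d$ | Lower bound | Upper bound |
|---|---|---|
| $4\log n\le d\le\log^3n$ | $\Omega\big(n^2/(\sqrt d\log^{3/2}n)\big)$ | $\binom n2$ |
| $\log^3n<d\le\sqrt{n\log n}$ | $\Omega\big(n^2/(\sqrt d\log^{3/2}n)\big)$ | $O\big(n^2\log^{3/2}n/\sqrt d\big)$ |
| $\sqrt{n\log n}<d\le n/\log^2n$ | $\Omega(n^{3/2}\sqrt d)$ | $O(n^{3/2}\sqrt d\log n)$ |
| $n/\log^2n<d\le n/2$ | $\Omega(n^{3/2}\sqrt d)$ | $\binom n2$ |

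The upper bound needs only the following properties.

**Definition 3.2** *Let $1\le\lambda\le d\le n$. A graph on $n$ vertices is* $(d,\lambda)$-typical *if:*

*(a) its maximum degree is at most $2d$;*

*(b) any two vertices have at most $\lambda$ common neighbours, and any $s\le2d$ vertices span at most $\lambda s$ edges;*

*(c) for every $k$, every permutation that moves exactly $k$ vertices maps at least $kd/50$ edges to non-edges.*

**Proposition 3.3** *If $G$ is $(d,\lambda)$-typical, then $q(G)=O\big(nd+n^2\sqrt{\lambda/d}\,\log n\big)$.*

**Proof:** Partition $V$ into $O(n/d)$ *blocks* of size at most $d$, and put
$$\pi=\frac1{5000\sqrt{\lambda d}},\qquad R=\left\lceil\frac{2400\log n}\pi\right\rceil.$$
The family $\mathcal F$ has two parts. The first consists of all pairs that lie inside a block. For the second, take every block $B$ and every point $z\notin B$, and include $R$ sets of the form $A\cup\{z\}$. Each $A$ contains each point of $B$ with probability $\pi$, and all choices are independent. The size of $\mathcal F$ is $O(nd+n^2R/d)$, as required.

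A *configuration* consists of a block $B$, a point $x\in B$, a set $Z\subseteq V\setminus B$ with $d/200\le|Z|\le d$, and a graph $H$ on $B\cup Z$, such that:

- $H$ is isomorphic to an induced subgraph of $G$;
- $x$ has no neighbour in $Z$;
- each point of $Z\cup\{x\}$ has at most $600\lambda$ neighbours in $B$.

The graph $H$ is determined by an injection of $B\cup Z$ into $V(G)$. So there are at most $n(n+1)^dn^{2d}\le n^{5d}$ configurations.

Fix a configuration and one of the random sets $A\cup\{z\}$ with $A\subseteq B$ and $z\in Z$. Given that $x\in A$, this set contains an edge of $H$ only if $A\setminus\{x\}$ contains a neighbour of $x$, a neighbour of $z$, or an edge. By (b), this has probability at most $1200\lambda\pi+\lambda d\pi^2<1/2$. So with probability at least $\pi/2$ the set contains $x$ and is independent in $H$. The probability that none of the $R|Z|$ such sets has this property is at most
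$$e^{-\pi R|Z|/2}\le n^{-6d}.$$
We may therefore fix $\mathcal F$ so that, for every configuration, some query contained in $B\cup Z$ contains $x$ and a point of $Z$, and is independent in $H$.

Let $G_1\ne G_2$ be two copies of $G$, with neighbourhoods denoted by $N_1$ and $N_2$. If they differ inside a block, the first part of $\mathcal F$ distinguishes them. Assume that they do not. Write $G_2=\sigma(G_1)$, let $S$ be the set of points moved by $\sigma$, and put $k=|S|>0$.

By (c), at least $kd/50$ edges of $G_2$ are absent from $G_1$, and each has an endpoint in $S$. Together with (a), this shows that at least $k/200$ points $x\in S$ satisfy
$$|N_2(x)\setminus N_1(x)|\ge d/100.\tag6$$

We want such a point with few neighbours in its own block, which we denote by $B(x)$. Let $x\in S$, and suppose that $y\in N_1(x)\cap B(x)$ is fixed by $\sigma$. The copies agree inside blocks, so $xy$ is an edge of $G_2$. Hence $y$ is a common neighbour in $G_1$ of the distinct points $x$ and $\sigma^{-1}(x)$. By (b), there are at most $\lambda$ such points $y$. Also by (b), at most $\lambda k$ edges of $G_1$ join two points of $S$ in the same block. Therefore
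$$\sum_{x\in S}|N_1(x)\cap B(x)|\le3\lambda k.$$
Fewer than $k/200$ terms of this sum exceed $600\lambda$. So some $x$ satisfies (6) and has at most $600\lambda$ neighbours in $B=B(x)$.

Choose $T\subseteq N_2(x)\setminus N_1(x)$ of size $\lceil d/100\rceil$. It is disjoint from $B$, since the copies agree on $B$. By (b), $G_1$ has at most $2d\lambda$ edges in $B\cup T$. Thus at most $d/200$ points of $T$ have more than $400\lambda$ neighbours in $B$. Let $Z$ consist of the other points of $T$.

Now $B$, $x$, $Z$ and $G_1[B\cup Z]$ form a configuration. Some query is therefore independent in $G_1$ and contains $x$ and a point $z\in Z$. As $xz$ is an edge of $G_2$, this query distinguishes the two copies. □

To handle random regular graphs we use the sandwich theorem of Behague, Il'kovič and Montgomery [4, Theorem 1.1]. It states that for every $\epsilon>0$ there is a $C$ with the following property. For $d\ge C\log n$, there are $p_*,p^*\in[(1-\epsilon)d/n,(1+\epsilon)d/n]$ and a coupling of the random $d$-regular graph $G$ with $G_*\sim G(n,p_*)$ and $G^*\sim G(n,p^*)$ such that, almost surely, $G_*\subseteq G\subseteq G^*$. Our results on $G(n,d/n)$ do not depend on this theorem.

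**Lemma 3.4** *Let $\log^3n\le d\le n/20$ and $\lambda=10(d^2/n+\log n)$. Then both $G(n,d/n)$ and the random $d$-regular graph are almost surely $(d,\lambda)$-typical.*

**Proof:** Note that $\lambda\le d$. Consider $G(n,p)$ with $0.999d\le np\le1.001d$. Almost surely all its degrees lie between $0.998d$ and $2d$.

The number of common neighbours of two vertices has mean at most $\lambda/6$. The number of edges spanned by $s\le2d$ given vertices has mean at most $\lambda s/6$. These quantities exceed $\lambda$ and $\lambda s$ with probabilities at most $2^{-\lambda}\le n^{-6}$ and $2^{-\lambda s}\le n^{-6s}$, respectively. A union bound gives (b).

Let $\sigma$ move $k\ge2$ vertices. At least $k(n-1)/2$ pairs contain a moved vertex, and at most $k/2$ of them are mapped to themselves. An orbit of $\ell\ge2$ pairs contains at least $\ell/3$ disjoint couples $(e,\sigma e)$. So we can fix at least $k(n-2)/6$ disjoint couples. For each of them, independently, $e$ is an edge and $\sigma e$ is not with probability $p(1-p)$. The expected number of such couples is at least $kd/7$, and there are fewer than $kd/14$ with probability at most $e^{-kd/56}$. At most $n^k$ permutations move exactly $k$ vertices. Hence, almost surely, (c) holds with $kd/14$ in place of $kd/50$.

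For the random $d$-regular graph $G$, apply the sandwich theorem with $\epsilon=0.001$. Property (a) is immediate, and (b) is inherited from $G^*$. Every vertex lies in at most $0.002d$ edges of $G\setminus G_*$. If a permutation moving $k$ vertices maps an edge of $G_*$ to a non-edge of $G_*$, then this non-edge contains a moved vertex. So at most $0.002kd$ of these non-edges belong to $G$. Since $1/14-0.002>1/50$, property (c) follows. □

**Proof of Theorem 3.1:** If $d<\log^3n$ or $d>n/20$, the upper bound follows from $q(G)\le\binom n2$. Otherwise it follows from Lemma 3.4 and Proposition 3.3, since $\sqrt{\lambda/d}=O(\sqrt{d/n}+\sqrt{\log n/d})$ and $nd\le n^{3/2}\sqrt d$.

For the lower bounds, let $G=G(n,p)$ with $p=d/n$, and fix two vertices $u,v$. As $d\ge4\log n$, the maximum degree is almost surely at most $2d$. Each other vertex lies in $D(u,v)$ independently with probability $2p(1-p)\in[p,\frac12]$, so almost surely $1\le|D(u,v)|\le0.51n$. At least $0.48n$ vertices then lie outside $D(u,v)\cup\{u,v\}$. The edges among them are independent of $D(u,v)$, and almost surely there are more than $dn/20$ of them. Thus the pair is $d$-good, with $|D(u,v)|\le4d$, and Propositions 2.4 and 2.6 apply. □

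## 4 Concluding Remarks

- The degree determines the least possible cost, but not the cost of every graph. For $2\le d\le n/10$, take two copies of $K_{d+1}$, delete an edge $ab$ from one and an edge $a'b'$ from the other, and add $aa'$ and $bb'$. Put any $d$-regular graph on the remaining vertices. If $c$ is a third vertex of the first clique, then $|D(a,c)|=2$, and Proposition 2.6 shows that $\Omega(n^2/\log^2n)$ queries are needed.
- For $G(n,d/n)$ our bounds differ by a factor of $O(\log^3n)$ throughout the range of Theorem 3.1, and by $O(\log n)$ when $d\ge\sqrt{n\log n}$. We do not know the correct powers of the logarithm, or whether $q(G(n,\frac12))/\binom n2$ converges in probability.
- Proposition 3.3 is probabilistic and does not address decoding time. It would be interesting to find explicit $n^{7/4+o(1)}$ queries that locate an explicit non-exceptional regular graph. The incidence graph of a projective plane has the right degree and very small codegrees, and is a natural candidate.
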